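\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Acl}{A_\mathrm{cl}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\title{\LARGE\bf Probabilistic Recursive Feasibility in Output Feedback Stochastic MPC without a Disturbance Confidence Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study output feedback stochastic model predictive control of linear Gaussian systems with polyhedral constraints, hard input bounds and a fixed stabilizing tube gain. Feasibility may be lost with probability at most $p\le1/2$ per step. This can be ensured by building a tube from a confidence set for the Kalman filter correction. We show that with $n$ states, every such set, whatever its shape, can cost a tube radius of order $\sqrt n$ standard deviations. We then give a convex controller that has the same guarantee and is feasible wherever the tube of radius $\sqrt{2\log(mn/p)}+o(1)$ is. Here $m$ is the number of constraint rows, $n\to\infty$, and the bound is uniform over all stable closed loops. For $3\le m\le\exp(n^{1/6})$, this radius is optimal in the worst case among all controllers, up to the additive $o(1)$.
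\end{abstract}

\section{Introduction}
Stochastic Model Predictive Control (SMPC) accepts occasional constraint violations in exchange for less conservative behavior \cite{mesbah}. With bounded noise, constraint tightening keeps the optimization feasible at all times \cite{kouv,lorenzen}. With Gaussian noise, feasibility can be retained by decoupling the constraints from the measured state and treating input bounds as chance constraints \cite{hewing,muntwiler}, by analyzing a saturated error system \cite{karam}, or by relaxing constraints online \cite{flat}.

Another option is to plan from the current estimate, keep the input bounds hard, and allow a small probability of infeasibility at each step. Ono \cite{ono} studies such a guarantee through risk allocation. Joa, Bujarbaruah and Borrelli \cite{joa} obtain it for output feedback by inserting a \textit{Uniformly Bounded Confidence Set} for the filter correction into the shrinking tube of \cite{chisci}. Schaich and Cannon \cite{schaich} optimize the shape of an auxiliary disturbance set of prescribed probability, and the shift-compatible tubes of \cite{calafiore} also propagate a fixed one-step set.

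A confidence set has a cost. For $n$ states and $m$ constraint rows, an ellipsoid needs a radius of about $\sqrt n$ standard deviations or more. A polytope fitted to the predicted constraints by Boole's inequality needs about $\sqrt{2\log(mH/p)}$, where the settling time $H$ is unbounded over stable loops. A single Gaussian chance constraint needs only a scalar quantile.

This paper asks how much of this cost is due to probabilistic recursive feasibility, and how much to proving it with a confidence set. For a fixed stabilizing tube gain and $p\le1/2$, our contributions are the following:
\begin{itemize}
\item A convex SMPC in which the predicted constraints share one exponential budget. It has the guarantees of \cite{joa} with radius $\sqrt{2\log(mn/p)}+o(1)$ as $n\to\infty$, for every settling time (Theorems~\ref{th:rf} and \ref{th:size}).
\item A matching worst-case lower bound for all controllers, valid for $3\le m\le\exp(n^{1/6})$ (Theorem~\ref{th:opt}).
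\item Lightly damped systems on which every confidence set needs a radius of order $\sqrt n$, while the steady-state radius of the new controller approaches the scalar quantile (Theorem~\ref{th:rigid}).
\end{itemize}
The budget resembles online risk allocation \cite{ira}, but we use it as an exponential potential, as in balancing games \cite{spencer}. An inequality of Tur\'an type \cite{turan} removes the dependence on the settling time.

\textit{Notation:} $\oplus$ and $\ominus$ denote Minkowski addition and Pontryagin subtraction, and $\|\cdot\|$ is the Euclidean norm. A standard normal variable exceeds $z(q)$ with probability $q$. For $q\le1/2$ we have $0\le z(q)\le\sqrt{2\log(1/(2q))}$. The symbol $C_\eps$ stands for positive constants that depend only on $\eps$.

\section{Problem Setup}
\subsection{System and Estimator}
As in \cite{joa}, consider
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
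\]
where $x_k\in\mathbb R^n$. The vectors $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent, and $R\succ0$. The Kalman estimate satisfies
\[
\hat x_{k+1}=A\hat x_k+Bu_k+\nu_k .
\]
Given $y_{0:k}$, the error $e_k=x_k-\hat x_k$ has law $\mathcal N(0,P_k)$ and the correction $\nu_k$ has law $\mathcal N(0,\Phi_k)$. Both covariances are deterministic. We are given a bound $\Phi\succcurlyeq\Phi_k$ valid throughout the task; see \cite{joa} for constructions.

\begin{remark}\label{rem:real}
The case $\Phi_k\equiv I$ occurs for every $A$. For small $\tau>0$, take $C=I$, $R=\tau(1+\tau)I$, $\Sigma_0=(1+\tau)I$ and $Q=\Sigma_0-\tau AA^\top$. Then $P_k\equiv\tau I$ and $\Phi_k\equiv I$.
\end{remark}

\subsection{Constraints}
We require $\PP(x_k\in\mathcal X)\ge1-p_x$ and $u_k\in\mathcal U$, for a polyhedron $\mathcal X$ and a polytope $\mathcal U$. The estimation error is handled as in \cite{joa}. If a compact set $\cE^e$ contains each $e_k$ with probability at least $1-p_x$, then $\hat x_k\in\hat{\mathcal X}:=\mathcal X\ominus\cE^e$ implies the chance constraint, conditionally on $y_{0:k}$. Write
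\[
\hat{\mathcal X}\times\mathcal U=\{(x,u):f_i^\top x+g_i^\top u\le b_i,\ i=1,\dots,m\}.
\]

\subsection{Shrinking Tubes}
Fix a horizon $N$ and a gain $K$ such that $\Acl=A+BK$ is Schur. A \textit{plan} is a sequence $\bd=(d_0,d_1,\dots)$ with $d_j=0$ for $j\ge N$. From $\bar x_0=x$ it generates
\[
c_j=K\bar x_j+d_j,\qquad \bar x_{j+1}=A\bar x_j+Bc_j,
\]
and the predicted row values $\eta_{ij}(x,\bd)=f_i^\top\bar x_j+g_i^\top c_j$.

After $c_0$ is applied, the \textit{shifted pair} consists of $x^+=\bar x_1+\nu_k$ and $\bd^+=(d_1,d_2,\dots)$. With $h_i=f_i+K^\top g_i$, linearity gives
\begin{equation}\label{eq:shift}
\eta_{ij}(x^+,\bd^+)=\eta_{i,j+1}(x,\bd)+h_i^\top\Acl^j\nu_k .
\end{equation}

The controller of \cite{joa} uses a compact set $\cE$ with $\PP(\nu_k\in\cE)\ge1-p$ for all $k$. Its tightened and terminal constraints imply
\begin{equation}\label{eq:tube}
\eta_{ij}+\sum_{q<j}\max_{\nu\in\cE}h_i^\top\Acl^q\nu\le b_i\quad\forall i,\ \forall j\ge0 .
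\end{equation}
They are equivalent to \eqref{eq:tube} when the terminal set is built from the maximal admissible robust invariant set. Define
\[
\sigma_{ij}=\|h_i^\top\Acl^j\Phi^{1/2}\|,\qquad S_{ij}=\sum_{0\le q<j}\sigma_{iq},
\]
and note that $S_{i\infty}<\infty$. The \textit{tube of radius} $r\ge0$ has the feasible set
\[
\cF(r)=\{x:\exists\bd,\ \eta_{ij}(x,\bd)+rS_{ij}\le b_i\ \ \forall i,j\}.
\]
This is \eqref{eq:tube} for the ellipsoid $\{\Phi^{1/2}a:\|a\|\le r\}$, which need not be a confidence set.

\subsection{Design Specifications}
Fix $p\in(0,1/2]$ and put $\cL=\log(mn/p)$. Following \cite{joa}, we ask for two properties:
\begin{enumerate}[(D1)]
\item Feasibility at time $k$ implies $\hat x_k\in\hat{\mathcal X}$ and $u_k\in\mathcal U$.
\item From every feasible estimate, the next problem is feasible with probability at least $1-p$.
\end{enumerate}

\begin{definition}
A Borel set $\cF\subseteq\hat{\mathcal X}$ is \textit{$p$-viable} if, for every $k$ and $x\in\cF$, some $u\in\mathcal U$ gives $\PP(Ax+Bu+\nu_k\in\cF)\ge1-p$.
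\end{definition}

This is one-step probabilistic controlled invariance \cite{gao}. The feasible set of any controller satisfying (D1)--(D2) is $p$-viable, whether or not it uses tubes.

\begin{definition}
The \textit{critical radius} $r^\star(n,m,p)$ is the infimum of those $r$ such that, in every problem with $n$ states and $m$ rows, $\cF(r)$ is contained in a $p$-viable set.
\end{definition}

\section{Propagation of the Filter Corrections}
This section gives three facts about the last term of \eqref{eq:shift}. The first is a benchmark for every scheme whose feasibility is certified by the shifted plan.

\begin{lemma}\label{lem:nec}
(Necessary tightening) Let $\Phi_k\equiv\Phi$. Let $\mathcal G$ be a Borel set of pairs $(x,\bd)$ on which $\eta_{i0}\le b_i$ for all $i$. Suppose that the shift of each pair in $\mathcal G$ lies in $\mathcal G$ with probability at least $1-p$. Then $\eta_{ij}+z(p)S_{ij}\le b_i$ on $\mathcal G$ for all $i,j$.
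\end{lemma}
\begin{proof}
The claim holds for $j=0$. If it holds for $j$, then by \eqref{eq:shift} each pair in $\mathcal G$ satisfies
\[
\PP\big(h_i^\top\Acl^j\nu_k\le b_i-\eta_{i,j+1}-z(p)S_{ij}\big)\ge1-p .
\]
The threshold in this event is therefore at least $z(p)\sigma_{ij}$, which is the claim for $j+1$.
\end{proof}

The second fact replaces Boole's inequality. Its bound does not depend on the number of terms.

\begin{lemma}\label{lem:pool}
(Pooling) Let $G\sim\mathcal N(0,I)$ and $q\in(0,1/2]$. For finitely many $l$, let $\|a_l\|\le1$, $\omega_l>0$ and $0<\alpha_l\le\alpha$. With $t=z(q)+\alpha/2$,
\[
\PP\Big(\sum_l\omega_le^{\alpha_l(a_l^\top G-t)}>\sum_l\omega_l\Big)\le q .
\]
\end{lemma}
\begin{proof}
For every real $y$, convexity gives $e^{\alpha_ly}-1\le(\alpha_l/\alpha)(e^{\alpha y}-1)$. Let $\mu$ be the probability vector proportional to $(\omega_l\alpha_l)_l$. The event in question then implies
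\[
\varphi(G):=\frac1\alpha\log\sum_l\mu_le^{\alpha a_l^\top G}>t .
\]
The function $\varphi$ is convex and $1$-Lipschitz. Jensen's inequality gives $\mathbb E\varphi(G)\le\alpha/2$. The median of a convex function of a Gaussian vector is at most its mean \cite{kwapien}. By Gaussian isoperimetry \cite{borell}, a $1$-Lipschitz function of $G$ exceeds its median by more than $z(q)$ with probability at most $q$.
\end{proof}

The third fact limits how abruptly the response of a stable system can grow.

\begin{lemma}\label{lem:turan}
For every Schur matrix $\Acl$ and every row $i$,
\begin{align}
\sigma_{ij}&\le(2j)^nS_{in}, && j\ge1,\label{eq:growth}\\
\sigma_{ij}&\le\frac{32n^4}{j}\sum_{j/2\le q<j}\sigma_{iq}, && j\ge2n^3.\label{eq:turan}
\end{align}
\end{lemma}
\begin{proof}
The proof is given in Appendix~A.
\end{proof}

\section{Constraint Tightening}
Each predicted constraint receives a fixed tightening $\beta_{ij}$ and an adjustable margin $\delta_{ij}\lambda_{ij}$. The scale $\delta_{ij}$ is computed offline, and $\lambda_{ij}$ is a decision variable. A correction may use up margin in some constraints, provided that it releases enough in others.

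\subsection{Margin Scales}
The design parameters are $\eps\in(0,1/2]$ and reserves $s_1,\dots,s_m\ge0$. Set
\begin{gather*}
\Lambda=64n^4/\eps^2,\qquad J=\lceil\Lambda\log(2m\Lambda^2)\rceil,\\
\theta=\eps^2\Lambda/(2J),\qquad \bar\lambda_j=(j+J)/\Lambda .
\end{gather*}
Since $(1-e^{-1/\Lambda})^2\ge(\Lambda+1)^{-2}\ge(2\Lambda^2)^{-1}\ge me^{-J/\Lambda}$,
\begin{equation}\label{eq:influx}
m\sum_{j\ge0}e^{-\bar\lambda_j}\le1-e^{-1/\Lambda}.
\end{equation}
The scales are a smoothed copy of the response:
\begin{equation}\label{eq:delta}
\delta_{i0}=\frac{\eps\Lambda s_i}{J+1},\qquad
\delta_{i,j+1}=\frac{(j+J)\delta_{ij}+\eps\Lambda\sigma_{ij}}{j+J+2}.
\end{equation}
Induction on $j$ gives the two identities
\begin{gather}
\delta_{ij}=\eps\Lambda\,\frac{Js_i+\sum_{q<j}(q+J+1)\sigma_{iq}}{(j+J)(j+J+1)},\label{eq:closed}\\
(j+J+1)\delta_{ij}+\sum_{q<j}\delta_{iq}=\eps\Lambda(s_i+S_{ij}).\label{eq:mass}
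\end{gather}
Call the index $(i,j)$ \textit{abrupt} if $\sigma_{ij}>2\eps\delta_{ij}$. These indices will be treated by Boole's inequality, so we count them. Let $M$ be one plus their number.

\begin{lemma}\label{lem:count}
(Few abrupt indices)
\begin{enumerate}[(a)]
\item If all $s_i=0$, then $M\le C_\eps mn\log^2(2mn)$.
\item If all $s_i=S_{i\infty}$, then $M\le C_\eps m\log(2mn)$.
\item If all $s_i=S_{i\infty}$ and all $\sigma_{ij}\le\theta S_{i\infty}$, then no index is abrupt.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\ge J$, keep only the terms with $q\ge j/2$ in \eqref{eq:closed}. Since $J\ge2n^3$, \eqref{eq:turan} gives
\[
2\eps\delta_{ij}\ge\frac{\eps^2\Lambda}{2j}\sum_{j/2\le q<j}\sigma_{iq}\ge\sigma_{ij}.
\]
For $j<J$, \eqref{eq:closed} gives $2\eps\delta_{ij}\ge\theta(s_i+S_{ij})$. Every abrupt index therefore satisfies
\begin{equation}\label{eq:abrupt}
j<J\quad\text{and}\quad\sigma_{ij}>\theta(s_i+S_{ij}).
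\end{equation}
This proves (c). Both $1/\theta$ and $\log(2J)$ are at most $C_\eps\log(2mn)$. In case (b), each row has at most $1/\theta$ abrupt indices, which proves (b).

For (a), a row with $S_{in}=0$ has $\sigma_{ij}\equiv0$ by \eqref{eq:growth}, and no abrupt index. For any other row, \eqref{eq:growth} gives $S_{iJ}/S_{in}\le(2J)^{n+1}$. By \eqref{eq:abrupt}, each abrupt index with $j\ge n$ has $S_{i,j+1}>(1+\theta)S_{ij}$. The row thus has at most
\[
n+(n+1)\log(2J)/\log(1+\theta)
\]
abrupt indices. As $\theta\le1$, we have $\log(1+\theta)\ge\theta/2$, and (a) follows.
\end{proof}

\subsection{Offline Tightening}
Define $\chi$ by $\PP(\|G\|>\chi)=\eps p/2$, where $G\sim\mathcal N(0,I_n)$. Choose a settling time $H\ge1$ with
\begin{equation}\label{eq:H}
\chi(S_{i\infty}-S_{iH})\le\eps S_{iH}\quad\forall i .
\end{equation}
Then set
\[
t_{ij}=\begin{cases}
z((1-\eps)p)+\eps, & j<H,\ (i,j)\text{ not abrupt},\\
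z(\eps p/(2M)), & j<H,\ (i,j)\text{ abrupt},\\
\chi, & j\ge H,
\end{cases}
\]
and
\begin{equation}\label{eq:beta}
\beta_{ij}=\sum_{q<j}\big(t_{iq}\sigma_{iq}+3\delta_{iq}/\Lambda\big).
\end{equation}

\subsection{The MPC Problem}
Given convex stage and terminal costs $\ell$ and $O$, solve
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{\bd,\lambda}\ \ &\sum_{j<N}\ell(\bar x_j,c_j)+O(\bar x_N)\notag\\
\text{s.t.}\ \ &\eta_{ij}(\hat x_k,\bd)+\beta_{ij}+\delta_{ij}\lambda_{ij}\le b_i\quad\forall i,j,\label{eq:rows}\\
&\sum_{i=1}^m\sum_{j\ge0}e^{-\lambda_{ij}}\le1,\label{eq:budget}\\
&\lambda_{ij}\le\bar\lambda_j,\ \text{with equality for }j\ge H,\label{eq:cap}
\end{align}
\end{subequations}
and apply $u_k=c_0$.

\begin{remark}
Problem \eqref{eq:mpc} is convex, with $mH$ extra variables and one nonlinear constraint. The rows with $j\ge\max(N,H)$ play the role of a terminal set. Suppose that $\hat{\mathcal X}$ is bounded and $\sup_j(\beta_{ij}+\delta_{ij}\bar\lambda_j)<b_i$ for all $i$. Then only finitely many rows are needed, as in \cite{kolm}, because $h_i^\top\Acl^{j-N}\bar x_N\to0$ uniformly over $\bar x_N\in\hat{\mathcal X}$.
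\end{remark}

\section{Controller Properties}
\begin{theorem}\label{th:rf}
(Probabilistic recursive feasibility) For all $p,\eps\in(0,1/2]$ and $s_i\ge0$, the controller \eqref{eq:mpc} satisfies (D1) and (D2). Hence, from a feasible start, it completes a task of $T$ steps with probability at least $(1-p)^{T-1}$.
\end{theorem}
\begin{proof}
Condition on $y_{0:k}$ and let $(\bd,\lambda)$ be the feasible point in use. The budget \eqref{eq:budget} forces $\lambda_{ij}\ge0$. Thus \eqref{eq:rows} with $j=0$ gives (D1). For (D2), we construct margins for the shifted pair.

\textit{Step 1: shifting the margins.} Put
\[
\tilde\lambda_{ij}=\lambda_{i,j+1}+1/\Lambda,\qquad
\zeta_{ij}=h_i^\top\Acl^j\nu_k-t_{ij}\sigma_{ij}.
\]
By \eqref{eq:delta}, $\delta_{ij}-\delta_{i,j+1}\le2\delta_{ij}/(j+J+2)$. Also $0\le\lambda_{i,j+1}\le(j+J+1)/\Lambda$. Therefore
\[
\delta_{ij}\tilde\lambda_{ij}\le\delta_{i,j+1}\lambda_{i,j+1}+3\delta_{ij}/\Lambda .
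\]
Combining this with \eqref{eq:shift}, \eqref{eq:beta} and row $(i,j+1)$ of \eqref{eq:rows} yields
\begin{equation}\label{eq:step}
\eta_{ij}(x^+,\bd^+)+\beta_{ij}+\delta_{ij}\tilde\lambda_{ij}\le b_i+\zeta_{ij}.
\end{equation}
Moreover, $\sum_{i,j}e^{-\tilde\lambda_{ij}}\le e^{-1/\Lambda}$.

\textit{Step 2: two events.} Call $(i,j)$ \textit{pooled} if $j<H$, $\sigma_{ij}>0$ and the index is not abrupt. Pooled indices have $0<\sigma_{ij}/\delta_{ij}\le2\eps$. Represent $\nu_k$ as $\Phi_k^{1/2}G$, and note that $\|h_i^\top\Acl^j\Phi_k^{1/2}\|\le\sigma_{ij}$.

The first event is that $\zeta_{ij}\le0$ for all indices that are not pooled. This is automatic when $\sigma_{ij}=0$. It holds for all $j\ge H$ when $\|G\|\le\chi$. For each abrupt index with $j<H$, it fails with probability at most $\eps p/(2M)$. The first event thus fails with probability at most $\eps p$.

The second event is
\[
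\sum_{\text{pooled}}e^{-\tilde\lambda_{ij}}e^{\zeta_{ij}/\delta_{ij}}\le\sum_{\text{pooled}}e^{-\tilde\lambda_{ij}} .
\]
By Lemma~\ref{lem:pool} with $\alpha=2\eps$, it fails with probability at most $(1-\eps)p$. Both events hold with probability at least $1-p$, and we now assume that they do.

\textit{Step 3: the candidate.} Let $\lambda'_{ij}=\tilde\lambda_{ij}-\zeta_{ij}/\delta_{ij}$ for pooled indices, and $\lambda'_{ij}=\tilde\lambda_{ij}$ otherwise. Set $\lambda^+_{ij}=\min(\lambda'_{ij},\bar\lambda_j)$.

By \eqref{eq:step} and the first event, $(\bd^+,\lambda^+)$ satisfies \eqref{eq:rows} at $x^+=\hat x_{k+1}$. It satisfies \eqref{eq:cap} because $\tilde\lambda_{ij}>\bar\lambda_j$ for $j\ge H$. Finally, the second event and \eqref{eq:influx} give
\[
\sum_{i,j}e^{-\lambda^+_{ij}}\le\sum_{i,j}e^{-\lambda'_{ij}}+m\sum_je^{-\bar\lambda_j}\le1 .
\]
This proves (D2). The task bound follows by successive conditioning.
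\end{proof}

The second event depends on the current margins. The set of tolerated corrections therefore changes with the plan, whereas a confidence set is fixed in advance.

By \eqref{eq:influx}, the choice $\lambda_{ij}=\bar\lambda_j$ always meets the budget. So \eqref{eq:mpc} is feasible whenever some plan satisfies $\eta_{ij}+\bar\beta_{ij}\le b_i$ for all $i,j$, where
\[
\bar\beta_{ij}=\beta_{ij}+\delta_{ij}\bar\lambda_j .
\]

\begin{theorem}\label{th:size}
(Size of the tightening) Let $p,\eps\in(0,1/2]$. The following hold for every Schur $\Acl$ and every $N$.
\begin{enumerate}[(a)]
\item If all $s_i=0$, then \eqref{eq:mpc} is feasible on $\cF(r)$ for
\[
r=\sqrt{2\cL}+5\eps+\frac{\log(C_\eps\cL^2)}{\sqrt{2\cL}} .
\]
\item If all $s_i=S_{i\infty}$, then
\[
\bar\beta_{ij}\le\sqrt{2\log\frac{C_\eps m\log(2mn)}{p}}\;S_{ij}+8\eps S_{i\infty}.
\]
\item If all $s_i=S_{i\infty}$ and all $\sigma_{ij}\le\theta S_{i\infty}$, then
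\[
\bar\beta_{ij}\le z((1-\eps)p)\,S_{ij}+8\eps S_{i\infty}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar t$ be the largest $t_{ij}$ with $j<H$. By \eqref{eq:H}, $\sum_{q<j}t_{iq}\sigma_{iq}\le(\bar t+\eps)S_{ij}$. By \eqref{eq:mass},
\[
\frac3\Lambda\sum_{q<j}\delta_{iq}+\delta_{ij}\bar\lambda_j\le3\eps(s_i+S_{ij}).
\]
Hence $\bar\beta_{ij}\le(\bar t+4\eps)S_{ij}+3\eps s_i$.

In all cases $\bar t\le\sqrt{2\log(M/(\eps p))}+\eps$. Without abrupt indices, $\bar t=z((1-\eps)p)+\eps$. Lemma~\ref{lem:count} now gives (b) and (c). For (a), use also $\log(2mn)\le\cL$ and $\sqrt{2\cL+2y}\le\sqrt{2\cL}+y/\sqrt{2\cL}$.
\end{proof}

The condition in (c) says that no single step carries more than a fraction $\theta$, of order $\eps^2/\log(mn/\eps)$, of a row's total response. For small $\eps$, the tightening is then close to the benchmark $z(p)S_{ij}$ of Lemma~\ref{lem:nec}, relative to $S_{i\infty}$. The bound in (c) contains neither $m$ nor $n$.

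\begin{theorem}\label{th:opt}
(Critical radius) There is an absolute constant $C_0$ such that $r^\star\le\sqrt{2\log(mn/p)}+C_0$ for all $n$, $m$ and $p\le1/2$. Moreover, as $n\to\infty$,
\[
r^\star(n,m,p)=\sqrt{2\log(mn/p)}+o(1),
\]
uniformly over $0<p\le1/2$ and $3\le m\le\exp(n^{1/6})$.
\end{theorem}
\begin{proof}
The feasible set of \eqref{eq:mpc} is $p$-viable by Theorem~\ref{th:rf}. Both upper bounds follow from Theorem~\ref{th:size}(a). Take $\eps=1/2$ for the first, and an arbitrarily small fixed $\eps$ for the second.

For the lower bound, Appendix~B provides, for large $n$, integers $D,L$ with $DL\le n$, unit vectors $\gamma_1,\dots,\gamma_{m-2}\in\mathbb R^D$ whose first entries all equal $D^{-1/2}$, and a number $t\ge\sqrt{2\cL}-o(1)$. They satisfy
\begin{equation}\label{eq:max}
\PP\Big(\max_i\max_{0\le j<L}\gamma_i^\top G^{(j)}>t\Big)>p
\end{equation}
for independent standard Gaussian vectors $G^{(j)}$.

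Fix $0<r<t$ and choose $a>1$ with $ra/(a-1)<t$. Split the state into $L$ blocks of size $D$ and let
\[
A(x^{(0)},\dots,x^{(L-1)})=a\,(x^{(1)},\dots,x^{(L-1)},0).
\]
Any remaining coordinates are mapped to zero. Take $B=0$, $K=0$ and $\Phi_k\equiv\Phi=I$, using Remark~\ref{rem:real}. The $m$ rows are $|u|\le1$ and $\gamma_i^\top x^{(0)}\le b$.

Every state row has $\sigma_{ij}=a^j$ for $j<L$ and $\sigma_{ij}=0$ afterwards. Write $S_j$ for their common partial sums and set $b=rS_L$. Let $x$ have the blocks
\[
x^{(j)}=\sqrt D\,a^{-j}(b-rS_j)\,(1,0,\dots,0)^\top .
\]
Then $h_i^\top A^jx=b-rS_j$ for all state rows and all $j\ge0$, so $x\in\cF(r)$.

Suppose that $x$ lies in a $p$-viable set $\cF$. Since $B=0$, Lemma~\ref{lem:nec} applies to $\cF\times\{0\}$ and shows that $h_i^\top A^jx'\le b$ for all $x'\in\cF$. Apply this to $x'=Ax+\nu_k$. With probability at least $1-p$,
\[
\gamma_i^\top\nu_k^{(j)}\le ra^{-j}S_{j+1}\le\frac{ra}{a-1}<t\quad\forall i,\ \forall j<L .
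\]
This contradicts \eqref{eq:max}. Hence $r^\star\ge t$.
\end{proof}

\begin{remark}
The choice $B=0$ only shortens the proof. For general $B$, the induction of Lemma~\ref{lem:nec} gives $h_i^\top A^jx'\le b+\sum_{q<j}|h_i^\top A^qB|$ on $\cF$. After a small increase of $b$, the inequalities that place $x$ in $\cF(r)$ hold with a uniform margin, and the failure probability still exceeds $p$. Both facts persist for nearby pairs $(A,B)$, including controllable ones.
\end{remark}

The matrix in the lower bound is nilpotent. In the worst case, arbitrarily slow loops are thus no more expensive than deadbeat ones, up to $o(1)$. For confidence sets this is false.

\begin{theorem}\label{th:rigid}
(Cost of a confidence set) Let $n\ge2$ and $p,\eps\in(0,1/2]$. There is a problem with $K=0$, $\Phi_k\equiv\Phi=I$, $\mathcal U=[-1,1]$ and a single state row $h_1^\top x\le b_1$ for which the following hold.
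\begin{enumerate}[(a)]
\item If $b_1<\big(\tfrac12\sqrt{\pi(n-1)}-1\big)S_{1\infty}$, then \eqref{eq:tube} is infeasible at every state, for every compact $\cE$ with $\PP(\nu_k\in\cE)\ge1-p$ and every $N$.
\item If $b_1\ge\big(z((1-\eps)p)+8\eps\big)S_{1\infty}$, then \eqref{eq:mpc} with $s_i=S_{i\infty}$ is feasible at the origin.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n'=\lfloor n/2\rfloor$, and take primes $q_1<\dots<q_{n'}$ with product $\Pi$. Let $W$ rotate the $l$th coordinate plane by $2\pi/q_l$ and fix any remaining coordinate. Put $A=\rho W$ with $0<\rho<1$, and let $B$ be arbitrary. Let $h_1$ be a unit vector whose component in each plane has length $1/\sqrt{n'}$.

Then $\sigma_{1j}=\rho^j$ and $S_{1\infty}=1/(1-\rho)$, while the input rows have zero response. If $1-\rho\le\theta$, Theorem~\ref{th:size}(c) gives (b).

For (a), we may replace $\cE$ by its convex hull. Let $\psi_q=\max_{\nu\in\cE}h_1^\top W^q\nu$. This sequence has period $\Pi$, and it is nonnegative because $p\le1/2$. If $\bar\psi$ denotes its average over a period, then
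\begin{equation}\label{eq:avg}
\sum_{q\ge0}\rho^q\psi_q\ge\frac{\rho^\Pi\,\Pi\bar\psi}{1-\rho^\Pi}\ge\rho^\Pi\bar\psi\,S_{1\infty}.
\end{equation}

Consider $\bar\cE=\Pi^{-1}\bigoplus_{q<\Pi}W^q\cE$. The Gaussian measure of a Minkowski average of convex sets is at least the geometric mean of their measures \cite{prekopa}. Thus $\PP(\nu_k\in\bar\cE)\ge1-p$. The set $\bar\cE$ is invariant under $W$, and $\max_{\nu\in\bar\cE}h_1^\top\nu=\bar\psi$.

By the Chinese remainder theorem, the powers of $W$ realize every combination of the planar rotations. Every $\nu\in\bar\cE$ therefore satisfies
\[
\bar\psi\ge\max_qh_1^\top W^q\nu\ge\cos(\pi/q_1)\,Y(\nu),
\]
where $Y(\nu)=\sum_l\|\nu^{(l)}\|/\sqrt{n'}$ and $\nu^{(l)}$ is the component in plane $l$. So $\bar\psi\ge\kappa\cos(\pi/q_1)$, where $\kappa$ is the $(1-p)$-quantile of $Y(\nu_k)$.

This variable has mean $\sqrt{\pi n'/2}$ and variance $2-\pi/2<1$. A median lies within one standard deviation of the mean, so $\kappa>\frac12\sqrt{\pi(n-1)}-1$. Choose $q_1$ large and then $\rho$ close to $1$. The limiting tightening \eqref{eq:avg} then exceeds every $b_1$ allowed in (a). Since $\eta_{1j}\to0$ for every state and plan, \eqref{eq:tube} fails for large $j$.
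\end{proof}

\section{Example}
Table~\ref{tab} compares the designs on the oscillators of Theorem~\ref{th:rigid} at $p=0.05$. It lists the limiting tightening divided by $S_{1\infty}$, as $q_1\to\infty$, $\rho^\Pi\to1$ and $\eps\to0$ with $1-\rho\le\theta$. The entries are evaluated from formulas and are not simulation results.

\begin{table}[h]
\centering
\caption{Steady-state tube radius}\label{tab}
\begin{tabular}{||l||c|c|c||}
\hline
Design & $n=2$ & $n=10$ & $n=50$\\
\hline
Box \cite{joa} & 2.85 & 7.99 & 20.95\\
Confidence ellipsoid & 2.45 & 4.28 & 8.22\\
Any confidence set & $\ge2.44$ & $\ge2.65$ & $\ge6.11$\\
Proposed & 1.64 & 1.64 & 1.64\\
\hline
\end{tabular}
\end{table}

The coordinate box with equal risk on its faces gives $(4/\pi)\sqrt{n/2}\,z(p/(2n))$. The ellipsoid gives the square root of a $\chi^2_n$ quantile. The third row bounds $\kappa$, using the Rayleigh quantile for $n=2$ and Cantelli's inequality otherwise. The last row is $z(p)$, which meets the bound of Lemma~\ref{lem:nec}.

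These gaps require long memory. Boole's inequality over the first $H$ steps gives a confidence set of radius about $\sqrt{2\log(mH/p)}$. For fixed $m$ and $p$, the best confidence set can therefore need order $\sqrt n$ only when $H$ is exponential in $n$. For small, quickly settling systems, the additive terms in Theorem~\ref{th:size} may outweigh the gain.

\section{Conclusions}
We showed that probabilistic recursive feasibility with hard input constraints does not require a tube built from a confidence set. With a fixed tube gain and $p\le1/2$, one convex budget constraint achieves it with radius $\sqrt{2\log(mn/p)}+o(1)$ as $n\to\infty$, uniformly over stable closed loops. This radius is optimal in the worst case for $3\le m\le\exp(n^{1/6})$, whereas confidence sets can require order $\sqrt n$. We have not analyzed closed-loop cost, and we do not know whether the doubly logarithmic dependence on $n$ in Theorem~\ref{th:size}(b) can be removed.

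\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:turan}}
Bounds of this kind, and the use of annihilating polynomials with small coefficients, are known from power sum theory and signal recovery \cite{turan,gn}. We prove the version needed here.

Let $\omega_1,\dots,\omega_n$ be the eigenvalues of $\Acl$, with multiplicity. Any identity $\Acl^j=\sum_q\alpha_q\Acl^q$ with complex coefficients implies $\sigma_{ij}\le\sum_q|\alpha_q|\sigma_{iq}$.

For \eqref{eq:growth}, Newton interpolation and the Cayley--Hamilton theorem give
\[
\Acl^j=\sum_{l=0}^{n-1}\Delta_l\prod_{l'=1}^{l}(\Acl-\omega_{l'}I),
\]
where $\Delta_l$ is the divided difference of $\xi^j$ at $\omega_1,\dots,\omega_{l+1}$. It is a sum of $\binom jl$ monomials in these eigenvalues, so $|\Delta_l|\le j^l$. The moduli of the coefficients of the product sum to at most $2^l$. Hence $\sigma_{ij}\le S_{in}\sum_{l<n}(2j)^l\le(2j)^nS_{in}$.

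For \eqref{eq:turan}, let $L=\lfloor j/(2n)\rfloor$, so that $L\ge n^2$ and $L\ge j/(4n)$. Put $\rho=1-n/L$ and
\[
g(\xi)=\frac{1-\rho}{1-\rho^L}\sum_{q=1}^L\rho^{q-1}\xi^q .
\]
We have $\rho^L\le e^{-n}\le1/(2n)$. The coefficients of $g$ are thus nonnegative, sum to one, and are at most $\gamma=2n/L$.

Their $\ell_1$ distance from the coefficients of $g_\infty(\xi)=(1-\rho)\xi/(1-\rho\xi)$ is $2\rho^L\le1/n$. On the closed unit disc,
\[
|1-g_\infty(\xi)|=\frac{|1-\xi|}{|1-\rho\xi|}\le\frac2{1+\rho}\le1+\frac1n .
\]
Therefore $|1-g|\le1+2/n$ there.

Let $g_l(\xi)=g(\omega_l\xi)$ and $F=\prod_{l=1}^n(1-g_l)=1+\sum_{q=1}^{nL}F_q\xi^q$. Telescoping twice gives
\[
F=1-\sum_lg_l+\sum_{l<l'}g_lg_{l'}\prod_{l''<l}(1-g_{l''}).
\]
The coefficients of $g_l$ have modulus at most $\gamma$, and their squared moduli sum to at most $\gamma$. By Cauchy--Schwarz and Parseval, each term of the double sum has mean modulus at most $e^2\gamma$ on the unit circle. This also bounds each of its coefficients. Thus
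\[
|F_q|\le n\gamma+\tbinom n2e^2\gamma\le4n^2\gamma\le32n^4/j .
\]

Since $g(1)=1$, the polynomial $\xi^L(1-g(\omega_l/\xi))$ vanishes at $\omega_l$. So $\xi^{nL}F(1/\xi)$ is divisible by the characteristic polynomial, and
\[
\Acl^j=-\sum_{q=1}^{nL}F_q\Acl^{j-q}.
\]
As $nL\le j/2$, this proves \eqref{eq:turan}.\hfill$\blacksquare$

\subsection*{B. Construction for Inequality \eqref{eq:max}}
Let $3\le m\le\exp(n^{1/6})$ and $p\le1/2$. All estimates below are uniform in these parameters. Set
\begin{gather*}
m'=m-2,\qquad c=1/(10\log m),\\
D=\lceil16c^{-2}\log m\rceil,\qquad L=\lfloor n/D\rfloor .
\end{gather*}
Then $D=O(\log^3m)=O(\sqrt n)$, and $L\ge n/(2D)$ for large $n$.

Draw $m'$ vectors $\gamma_i=D^{-1/2}(1,\pm1,\dots,\pm1)^\top$ with independent fair signs. By Hoeffding's inequality, a given pair has inner product above $c$ with probability at most $e^{-c^2D/8}\le m^{-2}$. We can therefore fix a choice in which all pairwise inner products are at most $c$.

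Let $\mu=4p/(m'L)$ and $t=z(\mu)$. For large $n$ we have $2\le t\le\sqrt{2\cL}$, and the standard Gaussian tail bound gives $e^{-t^2/2}\le4t\mu$. Since $1/\mu\ge mn/(24Dp)$ and $D=O(\cL^3)$, it follows that $t^2/2\ge\cL-O(\log\cL)$. Hence $t\ge\sqrt{2\cL}-o(1)$.

For $i\ne i'$, the variable $(\gamma_i+\gamma_{i'})^\top G^{(j)}$ has variance at most $2+2c$. So $\gamma_i^\top G^{(j)}$ and $\gamma_{i'}^\top G^{(j)}$ both exceed $t$ with probability at most $e^{-(1-c)t^2}$. We also have $e^{ct^2}\le e^{2c\cL}\le(en/p)^{1/5}$ and $\cL=O((n/p)^{1/6})$. Therefore
\[
\frac{m'e^{-(1-c)t^2}}{\mu}\le\frac{64\,t^2e^{ct^2}p}{L}
=O\big(\cL D(n/p)^{-4/5}\big)=o(1).
\]

For large $n$, Bonferroni's inequality now gives
\[
\PP\big(\max_i\gamma_i^\top G^{(j)}>t\big)\ge m'\mu/2=2p/L .
\]
The $L$ blocks are independent. The probability in \eqref{eq:max} is thus at least $1-e^{-2p}$, which exceeds $p$ for $0<p\le1/2$.\hfill$\blacksquare$

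\end{document}
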